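# Overfitting of Multi-Pass SGD under the Polyak–Łojasiewicz Condition: A Threshold at √5 − 2 for Convex Hölder-Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic growth and the Polyak–Łojasiewicz (PL) condition are commonly used in place of strong convexity to obtain fast learning rates. We show that for multi-pass stochastic gradient descent (SGD) this replacement can have a polynomial cost. We consider convex Lipschitz losses with $\alpha$-Hölder gradients, $0<\alpha<1$, whose empirical risks all have quadratic growth. SGD takes $T$ steps of size $\Theta(1/t)$ on $n$ examples, sampled with replacement, and we study its worst-case expected excess risk over all dimensions. If $\alpha\ge\sqrt5-2$, this risk is $O(1/n+\log T/T)$. If $\alpha<\sqrt5-2$ and $T\ge3n\ln n$, then for suitable fixed problem constants it is

$$\Theta\Big(\tfrac1n+\min\big\{(n\log n)^{-\kappa},\,T^{-(1+\alpha)/2}\big\}\Big),\qquad \kappa=\tfrac{(1+\alpha)^2}{2(1-\alpha)}<1,$$

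even when the PL condition is added. Under strong convexity it is $\Theta(1/n+T^{-\kappa})$. The number of iterations after which the risk stays $O(1/n)$ therefore drops from $\Theta(n^{2/(1+\alpha)})$ to $O(n\log n)$ at the threshold. The lower bound comes from an example in which the sampling noise of SGD switches off the curvature that would otherwise undo overfitting.

**Keywords:** learning rate, lower bound, stochastic gradient descent, quadratic growth, algorithmic stability

## 1. Introduction

### 1.1 Background

Let $W=B_R=\{w\in\mathbb R^d:\|w\|\le R\}$, and let $f(w,z)$ be a loss. In stochastic optimization one observes $S=(z_1,\dots,z_n)$, drawn i.i.d. from a distribution $\rho$ on $\mathcal Z$. The population and empirical risks are

$$F(w)=\mathbb E_{z\sim\rho}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i).$$

Write $F^*$ and $F_S^*$ for their minima on $W$, and $\mathcal E(w)=F(w)-F^*$ for the excess risk. Multi-pass SGD starts at $w_1=0$ and iterates

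$$w_{t+1}=\Pi_W\big(w_t-\eta_t\nabla f(w_t,z_{j_t})\big),\tag{1}$$

where the $j_t$ are independent and uniform on $[n]$, and $\Pi_W$ is the Euclidean projection. For a curvature parameter $\mu$, the standard step sizes are

$$\eta_t=\frac2{\mu(t+t_0)},\qquad t_0\ge3.\tag{2}$$

Li and Liu (2021) study which fast rates survive when strong convexity is weakened to quadratic growth (QG) or the PL condition. Their Theorem 13 treats convex Lipschitz losses with $\alpha$-Hölder gradients and a PL empirical risk. For $\alpha<1$ it gives excess risk $O(\log n\log(1/\delta)/n)$ with probability $1-\delta$ after $T\asymp n^{2/\alpha}$ steps of size (2). For smooth losses, with $n$ large compared with $d$, they also argue that the PL condition prevents overfitting (their Remark 33).

This raises three questions about the Hölder setting. Does SGD overfit before time $n^{2/\alpha}$? If it does, when does it recover? Would strong convexity make it recover sooner?

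### 1.2 Main Contributions

Put

$$\gamma=\frac{1+\alpha}{2(1-\alpha)},\qquad\kappa=(1+\alpha)\gamma,\qquad\alpha_*=\sqrt5-2.$$

Then $\kappa<1$ exactly when $\alpha<\alpha_*$. Call the *settling time* the number of iterations after which the worst-case expected excess risk stays $O(1/n)$. For convex Lipschitz losses, step sizes (2) and suitable fixed problem constants, we obtain the following settling times.

| Curvature of every empirical risk | $0<\alpha<\alpha_*$ | $\alpha_*\le\alpha<1$ |
|---|---|---|
| QG, with or without PL | $\Theta(n^{2/(1+\alpha)})$ | $\Omega(n)$ and $O(n\log n)$ |
| Strong convexity | $\Theta(n^{2(1-\alpha)/(1+\alpha)^2})$ | $\Omega(n)$ and $O(n\log n)$ |

First, we locate the threshold. Under QG the exponent of the settling time is discontinuous: it tends to $(1+\sqrt5)/2$ as $\alpha\uparrow\alpha_*$, and equals $1$ at $\alpha_*$. Below the threshold a single problem exhibits double descent in $T$. Its expected excess risk falls to $O(\log n/n)$, rises to order $(n\log n)^{-\kappa}$, stays there for polynomially many epochs, and later falls to $O(1/n)$.

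Second, we separate PL from strong convexity. At $\alpha=1/5$, for example, the settling times are $n^{5/3}$ and $n^{10/9}$, while the earlier sufficient number of iterations was $n^{10}$. The separation is caused by sampling noise: full-batch gradient descent satisfies the strongly convex bound under QG alone.

Third, we show that later tuning of the step size does not remove the problem. Once SGD has overfitted in our example, no deterministic continuation with steps below an absolute constant repairs it within the prescribed horizon.

The mechanism can be seen in the function $\max\{\|u\|,\|y\|\}^2$. It has quadratic growth, but exerts no force on $y$ while $\|u\|>\|y\|$. In our example $u$ vanishes at the minimizer of every empirical risk, and sampling noise keeps it away from zero. The overfitted part of the model is stored in $y$.

**Organization of the paper.** Section 2 reviews related work and Section 3 lists the assumptions. Sections 4 and 5 state the upper and lower bounds, and Sections 6 and 7 prove them. Section 8 concludes.

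## 2. Related Work

### 2.1 Stability

Hardt et al. (2016) applied the stability method of Bousquet and Elisseeff (2002) to SGD on smooth losses. Bassily et al. (2020) determined its stability on nonsmooth convex losses. For Hölder gradients, Lei and Ying (2020) found the additional term $\sum_t\eta_t^{2/(1-\alpha)}$ in the squared stability. They also showed that stability $\epsilon$ contributes only $\epsilon^{1+\alpha}$ to the generalization gap when the training risk is small. We use both ideas, but do not assume a small risk.

Under curvature conditions, Charles and Papailiopoulos (2018) derived stability from convergence to minimizers. Lei and Ying (2021) proved the expected rate $O(1/n+1/T)$ for smooth losses with PL. Klochkov and Zhivotovskiy (2021) obtained high-probability rates of order $\log n/n$ for strongly convex empirical risk minimization. Nguyen-Cung and Nguyen (2026) removed the logarithm and allowed empirical QG with multiple minimizers. For a subgradient method on strongly convex Lipschitz losses their bound is $O(\log(1/\delta)/n+T^{-1/2})$, which reaches $1/n$ at $T\asymp n^2$.

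### 2.2 Lower Bounds

Feldman (2016) used packings of nearly orthogonal vectors to construct bad empirical minimizers. Amir et al. (2021), Schliserman et al. (2024) and Livni (2024) developed examples in which gradient methods record the sample in their iterates and move towards such points. Burla and Livni (2026) make the unique empirical minimizer fail when the strong convexity parameter is $n^{-3/2}$.

The closest lower bound is due to Vansover-Hager et al. (2025). For nonsmooth convex losses without curvature, they show that SGD with replacement and constant step $\eta$ has excess risk $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$ once $T$ is of order $n\log n$. From these works we take the packing, the recording of the sample, and the coupon-collector argument. The additional difficulty here is that every empirical risk has curvature of constant order, which pulls the iterate towards a minimizer that generalizes. We are not aware of an earlier construction that uses sampling noise to disable this pull.

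## 3. Assumptions

Fix $\alpha\in(0,1)$, and let $M_S$ be the set of minimizers of $F_S$ on $W$. All selections are taken to be measurable. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\alpha,L,P,\mu,t_0$, but not on $n,T,d$.

**Assumption 1 (Convex, Lipschitz and Hölder Smooth).** Each $f(\cdot,z)$ is nonnegative, convex and differentiable. For $u,v\in B_{3R}$,

$$\|\nabla f(u,z)\|\le L,\qquad\|\nabla f(u,z)-\nabla f(v,z)\|\le P\|u-v\|^\alpha.$$

**Remark 1.** This implies the Lipschitz, Hölder and bounded variance assumptions of Li and Liu (2021, Theorem 13). The enlargement from $B_R$ to $B_{3R}$ is used only in Lemma 14.

**Assumption 2 (Quadratic Growth).** $F_S(w)-F_S^*\ge\mu\operatorname{dist}(w,M_S)^2$ for all $S\in\mathcal Z^n$ and $w\in W$.

**Assumption 3 (Polyak–Łojasiewicz).** $F_S(w)-F_S^*\le\|\nabla F_S(w)\|^2/(4\mu)$ for all $S\in\mathcal Z^n$ and $w\in W$.

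**Assumption 4 (Strong Convexity).** Every $F_S$, or equivalently every $f(\cdot,z)$, is $2\mu$-strongly convex on $W$.

**Remark 2.** These are the usual conditions with parameter $2\mu$. Assumption 4 implies the other two. Without constraints PL implies QG (Karimi et al., 2016), and this implication is the first step in the proof of Li and Liu's Theorem 13. Our upper bounds do not assume unique minimizers.

**Definition 3.** Let $\mathcal Q$ be the class of problems $(f,\rho)$, in any dimension, satisfying Assumptions 1 and 2. Let $\mathcal P$ and $\mathcal S$ be the subclasses that also satisfy Assumption 3 and Assumption 4, respectively. Thus $\mathcal S\subset\mathcal P\subset\mathcal Q$. For a class $\mathcal C$ put

$$\mathcal R_{\mathcal C}(n,T)=\sup_{(f,\rho)\in\mathcal C}\mathbb E\,\mathcal E(w_{T+1}).$$

Fix a sufficiently large constant $C_0$. The *settling time* of $\mathcal C$ is the least $T_0$ such that $\mathcal R_{\mathcal C}(n,T)\le C_0/n$ for every $T\ge T_0$.

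## 4. Stability Scenario

### 4.1 Objectives with Quadratic Growth

**Theorem 4.** Suppose Assumptions 1 and 2 hold, and run (1) with step sizes (2). Let $n\ge2$ and $T\ge1$.

(a) In all cases, $\mathbb E\,\mathcal E(w_{T+1})\lesssim1/n+T^{-(1+\alpha)/2}$.

(b) If $\alpha\ge\alpha_*$ or $T\le n/2$, then $\mathbb E\,\mathcal E(w_{T+1})\lesssim1/n+\log(2T)/T$.

(c) If $\alpha<\alpha_*$ and $T\ge n$, then $\mathbb E\,\mathcal E(w_{T+1})\lesssim(n\log n)^{-\kappa}$.

**Remark 5.** Part (a) reaches $O(1/n)$ in $n^{2/(1+\alpha)}$ iterations, fewer than the counts $n^{2/\alpha}$ and $n^2$ quoted above. Those earlier guarantees hold with high probability, whereas ours hold in expectation. For (b) and (c) we measure stability only on the examples that SGD discovers last. Koren et al. (2022) also exploit the examples not yet drawn when analyzing SGD with replacement.

### 4.2 Strongly Convex Objectives and Full Gradients

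**Theorem 6.** Let $\alpha<\alpha_*$, suppose Assumption 1 holds, and use step sizes (2). Then

$$\mathbb E\,\mathcal E(w_{T+1})\lesssim\frac1n+T^{-\kappa}$$

in each of the following cases:

(a) Assumption 4 holds and the iterates are given by (1).

(b) Assumption 2 holds and $\nabla f(w_t,z_{j_t})$ in (1) is replaced by $\nabla F_S(w_t)$.

**Remark 7.** Since $\kappa>(1+\alpha)/2$, this bound decays faster than Theorem 4(a). The next section shows that it fails for SGD under PL. The failure thus requires both sampling noise and the absence of strong convexity. Part (b) compares numbers of iterations, not numbers of gradient evaluations.

## 5. Overfitting Scenario

Throughout this section $R=5$ and $\mu=1/16$, and $L,P$ are any fixed numbers above a certain absolute constant.

### 5.1 General Step Sizes

**Theorem 8.** There are absolute constants $\bar\eta,c,n_0>0$ with the following property. Let $\alpha\in(0,1)$, $n\ge n_0$, and

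$$K_0=\lceil2n\ln n\rceil<K\le T\le n^2.$$

Let $\bar\eta\ge\eta_1\ge\dots\ge\eta_K>0$, and put

$$V=\sum_{t=K_0+1}^K(\eta_t/9)^{2/(1-\alpha)}.\tag{3}$$

There is a problem in $\mathcal P$, of dimension $O(n^2K)$, such that for every deterministic choice of $\eta_{K+1},\dots,\eta_T\in(0,\bar\eta]$ the following holds with probability at least $0.9$. The projection in (1) is never active, and every convex combination $w$ of $w_{K+1},\dots,w_{T+1}$ satisfies

$$\mathcal E(w)\ge c\min\{V,1/T\}^{(1+\alpha)/2}.$$

**Remark 9.** The theorem covers the last iterate, averages of iterates after time $K$, and the unprojected iteration of Li and Liu (2021). The bound contains no decay factor such as $\exp(-\mu\sum_{t>K}\eta_t)$, although this sum can be of order $T$. Every empirical risk in the example has a unique minimizer and is weakly strongly convex. This is the strongest of the relaxed curvature conditions listed in their Lemma 51.

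### 5.2 Standard Step Sizes

**Theorem 10.** Use step sizes (2) with a fixed $t_0\ge32/\bar\eta$, and let $n$ be sufficiently large.

(a) If $\alpha\ge\alpha_*$ or $T\le n/2$, then for each $\mathcal C\in\{\mathcal S,\mathcal P,\mathcal Q\}$,

$$\frac1n+\frac1T\lesssim\mathcal R_{\mathcal C}(n,T)\lesssim\frac1n+\frac{\log(2T)}T.$$

(b) If $\alpha<\alpha_*$ and $T\ge3n\ln n$, then

$$\mathcal R_{\mathcal P}(n,T)\asymp\mathcal R_{\mathcal Q}(n,T)\asymp\frac1n+\min\big\{(n\log n)^{-\kappa},T^{-(1+\alpha)/2}\big\},$$

$$\mathcal R_{\mathcal S}(n,T)\asymp\frac1n+T^{-\kappa}.$$

Consequently the settling times are those in the table of Section 1.2.

**Remark 11.** Li and Liu require $t_0\ge2(2P)^{1/\alpha}/\mu$, which implies our condition on $t_0$ when $P\ge1/\bar\eta$. In the range of (b), the expected optimization error is already $O(1/n)$ by Lemma 19. The additional risk is therefore due to overfitting.

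**Corollary 12.** Let $\alpha<\alpha_*$.

(a) Use the step sizes of Theorem 10. For each large $n$ there is one problem in $\mathcal P$ on which

$$\mathbb E\,\mathcal E(w_{T+1})=\begin{cases}O(\log n/n),&T=\lfloor n/2\rfloor,\\ \Theta((n\log n)^{-\kappa}),&3n\ln n\le T\le(n\ln n)^{2\gamma},\\ O(1/n),&T\ge n^{2/(1+\alpha)}.\end{cases}$$

(b) Use any nonincreasing sequence in $(0,\bar\eta]$ that is independent of $n$ and $T$ and has $\sum_t\eta_t=\infty$. Then the settling time of $\mathcal P$ is $\Omega(n^{2/(1+\alpha)})$ for infinitely many $n$.

**Remark 13.** Part (a) does not contradict the smooth, large-sample results of Li and Liu (2021). It shows that their conclusion about overfitting does not extend to the setting of their Theorem 13. In that setting both early stopping and sufficiently long training are nearly optimal, while intermediate training can be polynomially worse.

## 6. Proofs of Stability Scenario

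### 6.1 Basic Lemmas

Write $D_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. The first lemma collects standard inequalities; see Lei and Ying (2020) for estimates of type (c).

**Lemma 14.** Let $\phi$ be convex, with a gradient satisfying the Hölder bound of Assumption 1. Let $u,u',v\in W$ and $g=\nabla\phi(u)-\nabla\phi(v)$. For $r,\eta\ge0$:

(a) $D_\phi(u,v)\le P\|u-v\|^{1+\alpha}$ and $r\|g\|\le D_\phi(u,v)+Pr^{1+\alpha}$.

(b) $D_\phi(u,v)\le2D_\phi(u',v)+2P\|u-u'\|^{1+\alpha}$.

(c) $\|u-v-\eta g\|^2\le\|u-v\|^2-\eta\langle g,u-v\rangle+C\eta^{2/(1-\alpha)}$, where $C$ depends only on $\alpha,P$.

**Proof.** Integrating the Hölder bound gives $D_\phi(a,b)\le P\|a-b\|^{1+\alpha}/(1+\alpha)$ on $B_{3R}$. Suppose $g\ne0$, and let $s=(\|g\|/P)^{1/\alpha}\le2R$. Evaluating the nonnegative function $D_\phi(\cdot,v)$ at $u-sg/\|g\|$ gives

$$0\le D_\phi(u,v)-s\|g\|+\frac{Ps^{1+\alpha}}{1+\alpha}.$$

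Hence

$$D_\phi(u,v)\ge\frac\alpha{1+\alpha}P^{-1/\alpha}\|g\|^{1+1/\alpha}.\tag{4}$$

Young's inequality now proves (a). For (b), apply (a) to the last two terms in

$$D_\phi(u,v)=D_\phi(u',v)+\langle\nabla\phi(u')-\nabla\phi(v),u-u'\rangle+D_\phi(u,u').$$

Adding (4) to its version with $u,v$ exchanged gives $\langle g,u-v\rangle\ge\alpha P^{-1/\alpha}\|g\|^{1+1/\alpha}$. Thus $\eta^2\|g\|^2-\eta\langle g,u-v\rangle$ is positive only if $\|g\|\lesssim\eta^{\alpha/(1-\alpha)}$, and then it is $O(\eta^{2/(1-\alpha)})$. This proves (c). ∎

Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. For nonempty $I\subset[n]$ put $F_I=|I|^{-1}\sum_{i\in I}f(\cdot,z_i)$. Bounds like part (a) below are known (Lei and Ying, 2021; Nguyen-Cung and Nguyen, 2026). We give a proof because we also need part (b).

**Lemma 15.** Suppose Assumptions 1 and 2 hold.

(a) For any selection $\hat w\in M_S$, both $\mathbb E\,\mathcal E(\hat w)$ and $F^*-\mathbb EF_S^*$ lie in $[0,4L^2/(\mu n)]$.

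(b) For fixed $I$, we have $\mathbb E\min_WF_I\ge F^*-8L^2/(\mu|I|)$.

**Proof.** Let $\Phi=\sum_i(k_i/n)f(\cdot,z_i)$, where the $k_i$ are nonnegative integers with sum $n$. Let $\hat w$ minimize $\Phi$ on $W$, and obtain $\Phi^i$ by replacing $z_i$ with $z_i'$. Assumption 2 applies to $\Phi^i$, and $\Phi^i-\Phi$ is $(2Lk_i/n)$-Lipschitz. If $w'$ is the minimizer of $\Phi^i$ nearest to $\hat w$, then

$$\mu\|\hat w-w'\|^2\le\Phi^i(\hat w)-\Phi^i(w')\le\frac{2Lk_i}n\|\hat w-w'\|.$$

So $\Phi^i(\hat w)-\min\Phi^i\le4L^2k_i^2/(\mu n^2)$. Also $\mathbb E\min\Phi^i=\mathbb E\Phi(\hat w)$. Therefore

$$\mathbb E[F(\hat w)-\Phi(\hat w)]=\sum_i\mathbb E[\Phi^i(\hat w)-\Phi(\hat w)]\le\frac{4L^2\max_ik_i}{\mu n}.$$

Since $\mathbb E\Phi(\hat w)\le F^*\le\mathbb EF(\hat w)$, the choice $k_i=1$ gives (a).

For (b), choose weights supported on $I$ with $\max_ik_i\le2n/|I|$. Then $\mathbb E\min\Phi\ge F^*-8L^2/(\mu|I|)$. The average of $\Phi$ over cyclic shifts of these weights is $F_I$, and the minimum of an average is at least the average of the minima. ∎

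Fix a minimizer $w^*$ of $F$ on $W$, and define

$$\ell(u)=\langle\nabla F(w^*),u-w^*\rangle,\qquad\zeta_I=\nabla F(w^*)-\nabla F_I(w^*).$$

Then $\ell\ge0$ on $W$, $\mathcal E(u)=D_F(u,w^*)+\ell(u)$, and $\mathbb E\|\zeta_I\|^2\le L^2/|I|$.

In the next two lemmas Assumptions 1 and 2 hold, $w=w(S)\in W$ is any deterministic algorithm, and $\varepsilon=\mathbb E[F_S(w)-F_S^*]$. By Cauchy–Schwarz and QG,

$$\mathbb E\big[\|\zeta_I\|\operatorname{dist}(w,M_S)\big]\le\frac L{\sqrt{|I|}}\sqrt{\frac\varepsilon\mu}\lesssim\frac1{|I|}+\varepsilon.\tag{5}$$

**Lemma 16.** $\mathbb E\,\mathcal E(w)\lesssim1/n+\varepsilon+\mathbb E\operatorname{dist}(w,M_S)^{1+\alpha}$.

**Proof.** Let $\hat w$ be the projection of $w$ onto $M_S$, and let $r=\|w-\hat w\|$. Lemma 14(b) gives

$$\mathcal E(w)\le2\mathcal E(\hat w)+2Pr^{1+\alpha}+\langle\nabla F(w^*),w-\hat w\rangle.$$

Write $\nabla F(w^*)=\zeta_{[n]}+(\nabla F_S(w^*)-\nabla F_S(\hat w))+\nabla F_S(\hat w)$. By Lemma 14(a) and convexity, the inner product is at most

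$$\|\zeta_{[n]}\|r+D_{F_S}(w^*,\hat w)+Pr^{1+\alpha}+F_S(w)-F_S^*.$$

Optimality of $\hat w$ gives $D_{F_S}(w^*,\hat w)\le F_S(w^*)-F_S^*$. Take expectations and use (5) and Lemma 15(a). ∎

The next lemma requires stability only on a subset of the examples.

**Lemma 17.** Fix $I\subset[n]$ with $|I|=m\ge1$, and put

$$\Delta_I(w)=\frac1m\sum_{i\in I}\mathbb E\|w(S)-w(S^i)\|^{1+\alpha}.$$

Then $\mathbb E\,\mathcal E(w)\lesssim(n/m)\varepsilon+1/m+\Delta_I(w)$.

**Proof.** *Step 1: a two-sided comparison.* Define

$$\mathcal E_I(u)=D_{F_I}(u,w^*)+\ell(u)=F_I(u)-F_I(w^*)+\langle\zeta_I,u-w^*\rangle.$$

For any algorithm $u$, independence of $z_i$ and $S^i$ gives $\mathbb ED_F(u(S),w^*)=\mathbb ED_{f(\cdot,z_i)}(u(S^i),w^*)$. Apply Lemma 14(b) to $u(S)$ and $u(S^i)$ in both orders, and average over $I$. Since $\ell\ge0$,

$$\mathbb E\,\mathcal E(u)\le2\mathbb E\,\mathcal E_I(u)+2P\Delta_I(u),\qquad\mathbb E\,\mathcal E_I(u)\le2\mathbb E\,\mathcal E(u)+2P\Delta_I(u).\tag{6}$$

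*Step 2: a stable point near $M_S$.* Consider the proximal map

$$v\mapsto v^+=\arg\min_{u\in W}\Big\{F_S(u)+\frac\mu2\|u-v\|^2\Big\}.$$

It is nonexpansive and fixes $M_S$. Its objective is $\mu$-strongly convex, so replacing one example changes $v^+$ by at most $2L/(\mu n)$. If $\hat v$ is the projection of $v$ onto $M_S$, strong convexity also gives

$$F_S(v^+)-F_S^*+\frac\mu2\|v^+-\hat v\|^2\le\frac\mu2\|v-\hat v\|^2.$$

With QG, this yields $\operatorname{dist}(v^+,M_S)^2\le\operatorname{dist}(v,M_S)^2/3$.

Let $p$ result from applying the map $\lceil2\ln n\rceil$ times to $w$. QG and the Lipschitz bound imply $\operatorname{dist}(w,M_S)\le L/\mu$. Hence

$$\operatorname{dist}(p,M_S)\le\frac L{\mu n},\qquad\|p-w\|\le2\operatorname{dist}(w,M_S),$$

$$\Delta_I(p)\lesssim\Delta_I(w)+\Big(\frac{\log n}n\Big)^{1+\alpha}\lesssim\Delta_I(w)+\frac1n.$$

Lemma 15(a) gives $\mathbb E\,\mathcal E(p)\lesssim1/n$. By (6), $\mathbb E\,\mathcal E_I(p)\lesssim1/n+\Delta_I(w)$.

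*Step 3: comparison of $w$ and $p$.* We have

$$\mathcal E_I(w)=\mathcal E_I(p)+F_I(w)-F_I(p)+\langle\zeta_I,w-p\rangle.$$

The last term is controlled by (5). Lemma 15(b) gives $\mathbb EF_I(p)\ge F^*-8L^2/(\mu m)$. Moreover, $mF_I=nF_S-(n-m)F_{I^c}$, where the last term is absent if $m=n$, and $\mathbb EF_S(w)\le F^*+\varepsilon$. Applying Lemma 15(b) to $I^c$ gives

$$\mathbb EF_I(w)\le F^*+\frac nm\varepsilon+\frac{8L^2}{\mu m}.$$

Combine these estimates with the first inequality in (6). ∎

### 6.2 Stability Bound

Fix the infinite index sequence $(j_t)$. Let $\tau_i$ be the first time that $j_t=i$, and put

$$Y_i=\sum_{t\le T}\eta_t\mathbf 1\{j_t=i\},\qquad N_i=\sum_{t\le T}\mathbf 1\{j_t=i\}.$$

**Lemma 18.** Suppose Assumption 1 holds, and use step sizes (2). Let $\delta_t$ be the distance between the iterates of (1) on $S$ and on $S^i$. Then

$$\delta_{T+1}\lesssim\tau_i^{-\gamma}\mathbf 1\{\tau_i\le T\}+Y_i.$$

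If Assumption 4 also holds and $\alpha<\alpha_*$, then $\delta_{T+1}\lesssim T^{-\gamma}+N_i/T$.

**Proof.** We have $\delta_t=0$ for $t\le\tau_i$. Lemma 14(c) and nonexpansiveness of $\Pi_W$ give

$$\delta_{t+1}\le\Big((1-2\mu'\eta_t)\delta_t^2+C\eta_t^{2/(1-\alpha)}\mathbf 1\{t>\tau_i\}\Big)^{1/2}+2L\eta_t\mathbf 1\{j_t=i\},\tag{7}$$

with $\mu'=0$ in general and $\mu'=\mu$ under Assumption 4. For nonnegative $a,b,c$ we have $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$. Induction therefore yields

$$\delta_{T+1}\le\Big(C\sum_{\tau_i<t\le T}\eta_t^{2/(1-\alpha)}\Big)^{1/2}+2LY_i.$$

The first claim follows because $2/(1-\alpha)-1=2\gamma$.

For the second, put $s_t=t+t_0$ and $\omega_t=(s_t-1)(s_t-2)$. Then $1-2\mu\eta_t\le(1-2/s_t)^2=(\omega_t/\omega_{t+1})^2$. The same induction, applied to $\omega_t\delta_t$, gives

$$T^2\delta_{T+1}\lesssim\Big(\sum_{t\le T}t^{4-2/(1-\alpha)}\Big)^{1/2}+TN_i.$$

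The sum is $O(T^{4-2\gamma})$, since $2\gamma<4$. ∎

For independent nonnegative variables $X_t$,

$$\mathbb E\Big(\sum_tX_t\Big)^{1+\alpha}\le\sum_t\mathbb EX_t^{1+\alpha}+\Big(\sum_t\mathbb EX_t\Big)^{1+\alpha}.$$

To see this, bound $X_t(\sum_sX_s)^\alpha$ by $X_t^{1+\alpha}+X_t(\sum_{s\ne t}X_s)^\alpha$, and use independence and Jensen's inequality. It follows that

$$\mathbb EY_i^{1+\alpha}\lesssim\frac1n\quad(T\le n^2),\qquad\mathbb E(N_i/T)^{1+\alpha}\le\frac2n\quad(T\ge1).\tag{8}$$

### 6.3 Optimization Error

The following lemma adapts the last-iterate argument of Shamir and Zhang (2013).

**Lemma 19.** Suppose Assumptions 1 and 2 hold, and use step sizes (2). For every $S$, both SGD and full-batch gradient descent satisfy

$$\mathbb E\operatorname{dist}(w_t,M_S)^2\lesssim\frac1t,\qquad\mathbb E[F_S(w_{T+1})-F_S^*]\lesssim\frac{\log(2T)}T.$$

**Proof.** If $u\in W$ is determined by $j_1,\dots,j_{t-1}$, convexity gives

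$$\mathbb E\|w_{t+1}-u\|^2\le\mathbb E\|w_t-u\|^2-2\eta_t\mathbb E[F_S(w_t)-F_S(u)]+L^2\eta_t^2.\tag{9}$$

Put $r_t=\operatorname{dist}(w_t,M_S)$, and take $u$ to be the projection of $w_t$ onto $M_S$. Then

$$\mathbb Er_{t+1}^2\le\Big(1-\frac4{t+t_0}\Big)\mathbb Er_t^2+L^2\eta_t^2.$$

Since $r_1\le L/\mu$, induction gives $\mathbb Er_t^2\le C/(t+t_0-1)$.

Let $\varepsilon_t=\mathbb E[F_S(w_t)-F_S^*]$ and $U_k=k^{-1}\sum_{t=T+2-k}^{T+1}\eta_t\varepsilon_t$. For $s=T+1-k$, sum (9) from $s$ to $T+1$ with $u=w_s$. The steps decrease, so $U_{k+1}\le\eta_s\varepsilon_s+L^2\eta_s^2/2$. As $kU_k=(k+1)U_{k+1}-\eta_s\varepsilon_s$, we obtain

$$U_k\le U_{k+1}+\frac{L^2\eta_s^2}{2k}.$$

With $k_0=\lceil(T+1)/2\rceil$, this gives $U_1\le U_{k_0}+O(\log(2T)/T^2)$. Finally, sum (9) from $s=T+2-k_0$ to $T+1$, with $u$ the projection of $w_s$ onto $M_S$. The first claim gives $U_{k_0}\lesssim T^{-2}$. Since $U_1=\eta_{T+1}\varepsilon_{T+1}$, the second claim follows. ∎

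### 6.4 Proof of Theorem 4

Apply Lemma 16 conditionally on $(j_t)$. Lemma 19 and Jensen's inequality then give (a). For $T>n^2$ this bound is $O(1/n)$, so in (b) and (c) we may assume $T\le n^2$.

Fix $m\in[n]$. Let $I$ consist of the $m$ indices with the largest $\tau_i$, and put $\sigma=\min_{i\in I}\tau_i$. These depend only on $(j_t)$, so Lemma 17 applies conditionally on $(j_t)$. By Lemma 18,

$$\Delta_I(w_{T+1})\lesssim\sigma^{-\kappa}\mathbf 1\{\sigma\le T\}+\frac1m\sum_{i=1}^nY_i^{1+\alpha}.$$

Taking expectations and using (8) and Lemma 19, we get

$$\mathbb E\,\mathcal E(w_{T+1})\lesssim\frac nm\frac{\log(2T)}T+\frac1m+\mathbb E\big[\sigma^{-\kappa}\mathbf 1\{\sigma\le T\}\big].\tag{10}$$

For (b), take $m=\lceil n/2\rceil$. Then $\sigma\ge n-m+1>n/2$. The last term in (10) vanishes if $T\le n/2$, and is at most $2/n$ if $\kappa\ge1$.

For (c), take $m=\lceil n^{(1+\kappa)/2}\rceil$. The variable $\sigma$ is a sum of independent geometric variables with success probabilities $k/n$, for $k=m,\dots,n$. Thus $\mathbb E\sigma\ge n\ln(n/m)$ and $\operatorname{Var}\sigma\le2n^2/m$. For large $n$, Chebyshev's inequality gives $\mathbb E\sigma^{-\kappa}\lesssim(n\log n)^{-\kappa}+1/m$. When $T\ge n$, all remaining terms are $O(\log n/m)=O((n\log n)^{-\kappa})$. Bounded $n$ is covered by (a). ∎

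### 6.5 Proof of Theorem 6

Since $\kappa<1$, we have $\log(2T)/T\lesssim T^{-\kappa}$. Part (a) follows from Lemma 17 with $I=[n]$, together with Lemmas 18 and 19 and (8).

For (b), put $r_t=\operatorname{dist}(w_t,M_S)$ and $h=\|w_{t+1}-w_t\|$. Let $\hat w$ be the projection of $w_t$ onto $M_S$. The projection inequality, convexity and Lemma 14(a) give

$$2\eta_t\langle\nabla F_S(w_t),w_{t+1}-\hat w\rangle\le r_t^2-r_{t+1}^2-h^2,$$

$$F_S(w_{t+1})-F_S^*\le\langle\nabla F_S(w_t),w_{t+1}-\hat w\rangle+Ph^{1+\alpha}.$$

Also $2\eta_tPh^{1+\alpha}-h^2\le(2\eta_tP)^{2/(1-\alpha)}$. With $s_t=t+t_0$, QG therefore implies

$$(1+4/s_t)\,r_{t+1}^2\le r_t^2+(2\eta_tP)^{2/(1-\alpha)}.$$

Multiply by $s_t(s_t+1)(s_t+2)(s_t+3)$ and telescope. This gives $r_{T+1}^2\lesssim T^{-2\gamma}$. Lemmas 16 and 19 finish the argument. ∎

## 7. Proofs of Overfitting Scenario

### 7.1 The Construction

Fix integers $2n\ln n\le K_0<K\le T$, and steps in $(0,1/6]$ that are nonincreasing up to time $K$. Define $V$ by (3). Let $c_0\le1/100$ be the absolute constant chosen in Lemma 22, and set

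$$r^2=\min\Big\{V,\frac{c_0}T\Big\},\qquad a_k=\frac r{\sqrt V}\Big(\frac{\eta_{\max\{k,K_0+1\}}}9\Big)^{1/(1-\alpha)}\quad(0\le k\le K).$$

The $a_k$ are nonincreasing, and

$$a_k^{1-\alpha}\le\frac{\eta_k}9\quad(k\ge1),\qquad\sum_{k>K_0}a_k^2=r^2,\qquad\sum_{k=0}^Ka_k^2\le(K_0+2)r^2\le2c_0.\tag{11}$$

Let $\omega_k=\sqrt5/2$ for $k\le K_0$, and $\omega_k=3/2$ otherwise. For $1\le k\le K$ define $\delta_k>0$ by

$$\eta_k(1+\alpha)\,\delta_k^\alpha\,\omega_k^{-1-\alpha}=a_k.\tag{12}$$

If $\delta_k$ is replaced by $a_k/4$, the left side is at least $\eta_ka_k^\alpha/9\ge a_k$. Hence $\delta_k\le a_k/4$.

**Data and code vectors.** Let $\rho$ be uniform on $\mathcal Z=[N]$, where $N=100n^2$, and let $(e_z)$ be the standard basis of $\mathbb R^N$. For the subsets $A\subset[N]$ choose unit vectors $v_A\in\mathbb R^{25N+1}$ with

$$0\le\langle v_A,v_B\rangle\le\tfrac12\qquad(A\ne B).$$

To obtain them, take independent normalized sign vectors $g_A\in\mathbb R^{25N}$. By Hoeffding's inequality, the probability that some distinct pair has $|\langle g_A,g_B\rangle|>1/3$ is at most $4^Ne^{-25N/18}<1$. Set $v_A=(\tfrac{\sqrt3}2g_A,\tfrac12)$.

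**Coordinates.** Write $w=(x,x',h,y)$, where $x,x'\in\mathbb R^N$, $h=(h_1,\dots,h_{K+1})$ and $y=(y_{K_0+1},\dots,y_K)$. Each $h_k$ and $y_k$ lies in $\mathbb R^{25N+1}$, and we read $y_k=0$ for $k\le K_0$. The pair $(x,x')$ carries the noise, $h$ records the examples seen, and $y$ stores the overfitted component.

The initial point $w_1$ has $h_1=a_0v_\emptyset$ and all other blocks zero. The domain $W$ is the ball of radius $5$ about $w_1$. A translation gives the convention $w_1=0$ and $W=B_5$.

**Polyhedra.** Let $\Gamma_z$ be the set of $(h,y)$ satisfying

$$\tfrac12\langle h_k,v_A\rangle-\langle h_{k+1},v_{A\cup\{z\}}\rangle-\langle y_k,v_A\rangle\le\tfrac12a_{k-1}-\delta_k\qquad(1\le k\le K,\ A\subset[N]),\tag{13}$$

$$\langle y_k,v_A\rangle\le\tfrac12a_k\qquad(K_0<k\le K,\ A\not\ni z).\tag{14}$$

The right side of (13) is at least $a_{k-1}/2-a_k/4\ge a_{k-1}/4$. In particular, $0\in\Gamma_z$.

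**The loss.** Define

$$f(w,z)=\tfrac32\|x-e_z\|^2+G(x-x',y)+\tfrac12\|h\|^2+\operatorname{dist}((h,y),\Gamma_z)^{1+\alpha},\tag{15}$$

where $G$ is one of

$$G_{\rm pl}(u,y)=2\min_{\theta\ge0}\big\{\theta^2+(\|u\|-\theta)_+^2+(\|y\|-\theta)_+^2\big\},\qquad G_{\rm sc}(u,y)=\|u\|^2+\|y\|^2.$$

**Lemma 20.** With $\mu=1/16$ and absolute constants $L,P$, the problem (15) belongs to $\mathcal P$ if $G=G_{\rm pl}$, and to $\mathcal S$ if $G=G_{\rm sc}$. In both cases

$$\|\nabla_uG-2u\|\le2\|y\|,\qquad\nabla_yG=\lambda y\quad\text{for some }\lambda=\lambda(u,y)\in[0,2].\tag{16}$$

For $G_{\rm pl}$ we may take $\lambda=0$ whenever $\|u\|\ge2\|y\|$.

**Proof.** The function $G_{\rm pl}$ is four times the Moreau envelope of $\frac12\max\{\|u\|,\|y\|\}^2$. It is therefore convex, with a $4$-Lipschitz gradient. The minimizing value is

$$\theta=\max\Big\{\frac{\|u\|}2,\frac{\|y\|}2,\frac{\|u\|+\|y\|}3\Big\},$$

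and

$$\nabla_uG_{\rm pl}=4(\|u\|-\theta)_+\frac u{\|u\|},\qquad\nabla_yG_{\rm pl}=4(\|y\|-\theta)_+\frac y{\|y\|},$$

with value zero when a denominator vanishes. Now (16) follows from $\max\{\|u\|,\|y\|\}\le2\theta\le\|u\|+\|y\|$. If $\|u\|\ge2\|y\|$, then $\theta\ge\|y\|$ and $\nabla_yG_{\rm pl}=0$. For $G_{\rm sc}$, (16) holds with $\lambda=2$.

The last term of (15) is convex. Its gradient is $(1+\alpha)\|b\|^{\alpha-1}b$, where $b=(h,y)-\Pi_{\Gamma_z}(h,y)$. The residual $b$ is $1$-Lipschitz, and $b\mapsto\|b\|^{\alpha-1}b$ is $\alpha$-Hölder with constant at most $2$. The other terms have Lipschitz gradients with absolute constants. On a ball of radius $15$, Assumption 1 thus holds with absolute $L,P$.

Let $\bar e=n^{-1}\sum_ie_{z_i}$ and $\hat w=(\bar e,\bar e,0,0)\in W$. Then

$$F_S(w)-F_S(\hat w)=Q(w)+\frac1n\sum_i\operatorname{dist}((h,y),\Gamma_{z_i})^{1+\alpha},\tag{17}$$

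where $Q(w)=\frac32\|x-\bar e\|^2+G(x-x',y)+\frac12\|h\|^2$. Both choices of $G$ satisfy $G(u,y)\ge(\|u\|^2+\|y\|^2)/2$. Using $\|x'-\bar e\|^2\le2\|x-\bar e\|^2+2\|x-x'\|^2$, we get $Q(w)\ge\|w-\hat w\|^2/4$. This proves QG and uniqueness of the minimizer. Convexity then gives

$$F_S(w)-F_S^*\le\|\nabla F_S(w)\|\,\|w-\hat w\|\le2\|\nabla F_S(w)\|\sqrt{F_S(w)-F_S^*},$$

which is Assumption 3 with $\mu=1/16$.

For $G_{\rm sc}$, the Hessian of $Q$ in $(x,x')$ is the block matrix

$$H=\begin{pmatrix}5&-2\\-2&2\end{pmatrix},$$

with eigenvalues $1$ and $6$. Hence $f(\cdot,z)$ is $1$-strongly convex. ∎

Since $Q$ is homogeneous of degree two in $w-\hat w$, (17) also gives

$$\langle\nabla F_S(w),w-\hat w\rangle\ge F_S(w)-F_S^*+\tfrac14\|w-\hat w\|^2.$$

This is the weak strong convexity mentioned in Remark 9.

### 7.2 The Trajectory

Define a linear process, started at zero, by

$$(\tilde x_{t+1},\tilde x'_{t+1})=(\mathrm{Id}-\eta_tH)(\tilde x_t,\tilde x'_t)+3\eta_t(e_{z_{j_t}},0),\qquad\tilde u_t=\tilde x_t-\tilde x'_t.\tag{18}$$

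Let $u_t=x_t-x_t'$, and let $\lambda_t$ be the value of $\lambda$ at $w_t$. Let $\mathcal A$ be the event that every index in $[n]$ occurs among $j_1,\dots,j_{K_0}$. Then $\mathbb P(\mathcal A^c)\le ne^{-K_0/n}\le1/n$.

**Lemma 21.** On $\mathcal A$, the projection in (1) is inactive for the first $T$ steps. Every $w_t$ with $t\le T+1$ has $\|y\|\le r$ and $\|u_t-\tilde u_t\|\le4r$. If, in addition,

$$\sum_{t=K_0+1}^T\eta_t\lambda_t\le\frac14,\tag{19}$$

then every convex combination $w$ of $w_{K+1},\dots,w_{T+1}$ has $\mathcal E(w)\ge r^{1+\alpha}/32$.

**Proof.** We follow the unprojected iteration and then check that it stays in $W$. Put $A_k=\{z_{j_1},\dots,z_{j_{k-1}}\}$ and $A_S=\{z_1,\dots,z_n\}$. On $\mathcal A$ we have $A_k=A_S$ for $k>K_0$.

*Step 1: aligned points.* Call $(h,y)$ aligned if

$$h_k=p_kv_{A_k},\quad y_k=q_kv_{A_k},\qquad0\le p_k\le a_{k-1},\quad0\le q_k\le a_k.$$

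At an aligned point, for any $z\in A_S$:

- All constraints (14) hold, because $A\not\ni z$ implies $A\ne A_k$.
- All constraints (13) with $A\ne A_k$ hold, because their left sides are at most $a_{k-1}/4$.
- The constraint (13) with $A=A_k$ holds if $p_k\le a_{k-1}-a_k/2$. In this case we call level $k$ *inactive*.

*Step 2: induction.* We claim that at time $t\le K+1$ the point is aligned, all levels $k<t$ are inactive, $p_t=a_{t-1}$, $p_k=0$ for $k>t$, and $q_k=0$ for $k\ge t$. This holds at $t=1$.

Suppose it holds at $t\le K$, and let $z=z_{j_t}$, so that $A_t\cup\{z\}=A_{t+1}$. The only violated constraint of $\Gamma_z$ is (13) with $(k,A)=(t,A_t)$, and it is violated by exactly $\delta_t$. Its normal $\nu$ has block $v_{A_t}/2$ at $h_t$, block $-v_{A_{t+1}}$ at $h_{t+1}$, and, if $t>K_0$, block $-v_{A_t}$ at $y_t$. Thus $\|\nu\|=\omega_t$.

Projecting onto this halfspace subtracts $(\delta_t/\omega_t^2)\nu$, and $\delta_t/\omega_t^2\le a_t/4$. The resulting point is aligned, and all levels other than $t$ are inactive. It therefore lies in $\Gamma_z$, so it is also the projection onto $\Gamma_z$. By (12), the gradient of the last term in (15) is exactly $(a_t/\eta_t)\nu$.

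The SGD step multiplies $h$ by $1-\eta_t$, multiplies $y$ by $1-\eta_t\lambda_t$, and subtracts $a_t\nu$. Afterwards

$$p_t=(1-\eta_t)a_{t-1}-a_t/2\in[0,\,a_{t-1}-a_t/2],\qquad p_{t+1}=a_t,$$

and $q_t=a_t$ if $t>K_0$. The earlier coefficients remain nonnegative and do not increase. This proves the claim.

From time $K+1$ on, all $K$ levels are inactive. The distance term then has zero gradient, and $h,y$ only shrink. Hence at each time $t\in[K+1,T+1]$,

$$y_k=a_k\prod_{s=k+1}^{t-1}(1-\eta_s\lambda_s)\,v_{A_S}\qquad(K_0<k\le K).\tag{20}$$

*Step 3: norms.* Alignment and (11) give $\|y\|\le r\le0.1$ and $\|h\|\le0.15$. By (16), the recursion for $(x,x')$ differs from (18) by a term of norm at most $2\sqrt2\,r\eta_t$. Since $\|\mathrm{Id}-\eta_tH\|\le1-\eta_t$, induction gives

$$\|(\tilde x_t,\tilde x_t')\|\le3,\qquad\|(x_t,x_t')-(\tilde x_t,\tilde x_t')\|\le2\sqrt2\,r.$$

Therefore $\|u_t-\tilde u_t\|\le4r$ and $\|w_t-w_1\|<5$.

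*Step 4: population risk.* Under (19), formula (20) gives $q_k\ge3a_k/4$ for every $k>K_0$. This property passes to convex combinations. If $z\notin A_S$, the constraints (14) include $A=A_S$, so

$$\operatorname{dist}((h,y),\Gamma_z)^2\ge\sum_{k>K_0}(a_k/4)^2=r^2/16.$$

Such $z$ have probability at least $1/2$. The population version of (17) gives $\mathcal E(w)\ge\frac12(r/4)^{1+\alpha}\ge r^{1+\alpha}/32$. ∎

### 7.3 The Effect of Sampling Noise

**Lemma 22.** There are absolute constants $\bar\eta\le1/200$, $c_0\le1/100$ and $n_0$ with the following property. Suppose $n\ge n_0$, $T\le n^2$, $Tr^2\le c_0$, and all steps lie in $(0,\bar\eta]$. For every $S$ with distinct entries,

$$\mathbb P\Big(\sum_{t=1}^T2\eta_t\mathbf 1\{\|\tilde u_t\|\le6r\}>\frac14\;\Big|\;S\Big)\le\frac1{20}.$$

**Proof.** Let $s=1/200$ and $\bar\eta=s/(4J)$, where $J$ is the constant in Lemma 23 of Appendix A. Split $[T]$ greedily into consecutive blocks, each with total step size in $[s,2s)$, except possibly a last block of total less than $s$.

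Consider a block $B$ and a time $t$ in the next block. By (18), the coefficient of $e_{z_{j_k}}$ in $\tilde u_t$ is

$$c_{k,t}=3\eta_k\Big\langle(1,-1),\prod_{k<l<t}(\mathrm{Id}-\eta_lH)\,(1,0)\Big\rangle.$$

For $k\in B$ we have $\sum_{k<l<t}\eta_l\le4s$. The product is then symmetric, with eigenvalues in $[1-24s,1]$, and so $2\eta_k\le c_{k,t}\le4\eta_k$. These coefficients have sum $\Lambda\ge2s$ over $B$, and each is at most $4\bar\eta\le\Lambda/(2J)$.

Condition on the indices outside $B$. The vectors $e_{z_1},\dots,e_{z_n}$ are orthonormal, so Lemma 23 gives

$$\mathbb P(\|\tilde u_t\|\le6r\mid S)\le C\big(|B|r^2+n^{-3}\big)$$

with an absolute constant $C$.

The first block contributes at most $4s=1/50$ to the sum in the statement. The expected contribution of all other blocks is at most

$$4sC\sum_B\big(|B|r^2+n^{-3}\big)\le4sC(c_0+1/n).$$

Choose $c_0$ and $n_0$ so that this is at most $1/100$. By Markov's inequality, this contribution exceeds $1/5$ with probability at most $1/20$. ∎

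### 7.4 Proof of Theorem 8

Use (15) with $G=G_{\rm pl}$. This problem lies in $\mathcal P$, has dimension $O(n^2K)$, and does not depend on the steps after time $K$.

On $\mathcal A$, Lemma 21 shows that $\|\tilde u_t\|>6r$ implies $\|u_t\|>2r\ge2\|y\|$. By Lemma 20,

$$\lambda_t\le2\cdot\mathbf 1\{\|\tilde u_t\|\le6r\}.$$

The entries of $S$ are distinct except with probability at most $n^2/(2N)=1/200$. By Lemma 22, the event $\mathcal A$ and (19) hold together with probability at least $1-1/n-1/200-1/20\ge0.9$, after increasing $n_0$ if necessary. Lemma 21 gives the conclusion with $c=c_0/32$. ∎

### 7.5 Proof of Theorem 10

The upper bounds are Theorems 4 and 6(a). Here $\eta_t=32/(t+t_0)\le\bar\eta$.

*The terms $1/n$ and $1/T$.* Take $f(w,z)=(w-z)^2/2$ in dimension one, with $z$ uniform on $\{\pm1\}$. This problem is in $\mathcal S$. Given the indices, $w_{T+1}$ is a nonnegative combination of at most $\min\{n,T\}$ independent signs, with total weight $1-\prod_t(1-\eta_t)\ge\eta_1$. By Cauchy–Schwarz,

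$$\mathbb E\,\mathcal E(w_{T+1})=\tfrac12\mathbb Ew_{T+1}^2\ge\frac{\eta_1^2}{2\min\{n,T\}}.$$

This proves (a) and gives the term $1/n$ in (b).

*The class $\mathcal P$.* If $T>n^2$, the term $1/n$ dominates. Otherwise apply Theorem 8 with $K=\lceil3n\ln n\rceil$. Then $V\asymp(n\log n)^{-2\gamma}$, and hence $V^{(1+\alpha)/2}\asymp(n\log n)^{-\kappa}$.

*The class $\mathcal S$.* Use (15) with $G=G_{\rm sc}$, $K=T$ and $K_0=T-\lfloor T/300\rfloor\ge2n\ln n$. Now $\lambda_t=2$, and

$$\sum_{t=K_0+1}^T2\eta_t\le\frac{64(T-K_0)}{K_0}\le\frac{64}{299}<\frac14.$$

Thus (19) holds. Since $V\asymp T^{-2\gamma}$ and $2\gamma>1$, we have $r^{1+\alpha}\asymp T^{-\kappa}$. Lemma 21 gives the lower bound.

The settling times follow by comparing these bounds with $C_0/n$. ∎

### 7.6 Proof of Corollary 12

For (a), apply Theorem 8 with $K=\lceil3n\ln n\rceil$ and horizon $\lfloor(n\ln n)^{2\gamma}\rfloor$. This horizon lies in $[K,n^2]$ for large $n$, because $1<2\gamma<2$. The lower bound holds at all intermediate times on the same problem. Theorem 4 gives the three upper bounds.

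For (b), divergence of $\sum_t\eta_t$ implies $\eta_K\ge1/(K\ln^2K)$ for infinitely many $K$. For each large such $K$, let $n$ be the largest integer with $5n\ln n\le K$. Then $K_0\le K/2$ and $K\le6n\ln n$. Monotonicity gives

$$V^{(1+\alpha)/2}\ge\Big(\frac K2\big(\eta_K/9\big)^{2/(1-\alpha)}\Big)^{(1+\alpha)/2}\ge n^{-\kappa-o(1)},$$

which is much larger than $1/n$. Take $T=\lfloor c'n^{2/(1+\alpha)}\rfloor$, with $c'>0$ sufficiently small in terms of $C_0$. Theorem 8 then gives $\mathcal R_{\mathcal P}(n,T)>C_0/n$. ∎

## 8. Conclusions

For convex Lipschitz losses with $\alpha$-Hölder gradients and empirical quadratic growth, SGD with step sizes (2) can overfit by a polynomial factor exactly when $\alpha<\sqrt5-2$. In that range its worst-case recovery takes $\Theta(n^{2/(1+\alpha)})$ iterations, even under PL. This is polynomially longer than under strong convexity.

Our upper bounds hold in expectation, and we have not proved high-probability versions. A logarithmic gap remains in Theorem 10(a). For $\alpha<\sqrt5-2$ we have not determined the risk in the window $n/2<T<3n\ln n$. The examples have dimension polynomial in $n$, and the smallest dimension in which the separation occurs is open.

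## Appendix A: An Anti-Concentration Inequality

The proof uses the classical Fourier approach to concentration functions (Esseen, 1966).

**Lemma 23.** There are absolute constants $J\ge1$, $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\le n^2$. Let $e_1,\dots,e_n$ be orthonormal, and let $i_1,\dots,i_m$ be independent and uniform on $[n]$. Suppose $c_1,\dots,c_m>0$ have sum $\Lambda$ and satisfy $\max_kc_k\le\Lambda/(2J)$. Then for every vector $v$ and every $r>0$,

$$\mathbb P\Big(\Big\|\sum_kc_ke_{i_k}-v\Big\|\le r\Big)\le C\Big(\frac{mr^2}{\Lambda^2}+n^{-3}\Big).$$

**Proof.** By projecting, we may work in $\mathbb R^n$. Let $g$ be a standard Gaussian vector, and put $b_k=c_k/r$ and $\varphi(b)=n^{-1}\sum_je^{\mathrm ibg_j}$. For every vector $X$,

$$\mathbf 1\{\|X\|\le r\}\le2e^{-\|X\|^2/(2r^2)}=2\,\mathbb E_ge^{\mathrm i\langle g,X\rangle/r}.$$

By independence, the probability in the statement is at most $2\,\mathbb E_g\prod_k|\varphi(b_k)|$.

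Except with probability $e^{-\Omega(n)}$, a constant fraction of the pairs $(g_{2j-1},g_{2j})$ have difference of absolute value in $[1,2]$. For $b\le1$, each such pair contributes at most $2\cos(b/2)\le2(1-b^2/10)$ in modulus to $n\varphi(b)$. On this event, $|\varphi(b)|\le e^{-c_1b^2}$ for all $b\le1$, with an absolute constant $c_1>0$.

For the indices with $b_k>1$, Hoeffding's inequality and a union bound give

$$|\varphi(b_k)|\le e^{-b_k^2/2}+n^{-1/3},$$

except with probability at most $4n^2e^{-n^{1/3}/4}$. For large $n$ the right side is at most $\exp(-\frac14\min\{b_k^2,\ln n\})$.

Set $c_2=\min\{c_1,1/4\}$ and $J=\lceil3/c_2\rceil$. For large $n$, outside an event of probability at most $n^{-3}$,

$$\prod_k|\varphi(b_k)|\le\exp\Big(-c_2\sum_k\min\{b_k^2,\ln n\}\Big).$$

If at least $J$ indices have $b_k^2\ge\ln n$, this is at most $n^{-3}$. Otherwise the remaining indices have $\sum c_k\ge\Lambda/2$. By Cauchy–Schwarz they have $\sum b_k^2\ge\Lambda^2/(4mr^2)$, and the product is at most $4mr^2/(c_2\Lambda^2)$. ∎

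## References

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *Conference on Learning Theory*, 2021.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *Advances in Neural Information Processing Systems*, 2020.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In *International Conference on Machine Learning*, 2018.

C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5:210–216, 1966.

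V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems*, 2016.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. arXiv:2103.12024, 2021.

T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361, 2022.

Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *International Conference on Machine Learning*, 2020.

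Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. In *International Conference on Learning Representations*, 2021.

S. Li and Y. Liu. Improved learning rates for stochastic optimization: Two theoretical viewpoints. arXiv:2107.08686, 2021. Statement numbers refer to the version with this title.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. In *Advances in Neural Information Processing Systems*, 2024.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

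S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
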